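# Complexity of HJB equations with excluded parameters: a threshold of Cordes type

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of solving backward stochastic Hamilton–Jacobi–Bellman (HJB) equations that contain no parameters of the law of an observed input process $Z$. The state is a driftless diffusion in $\mathbf R^n$ whose $n$ volatilities are chosen in $[\lambda,1]$, where $0<\lambda<1$. The input is scalar and enters only the running cost. Let $\mathcal K=n(1-\lambda^2)^2/(1+\lambda^2)^2$ be the Cordes number. Assume that $\mathcal K$ exceeds an absolute constant, or that $n\ge2$ and $\lambda$ is below an absolute constant. For every $k$, we construct a fixed running cost with $k$ bounded derivatives such that finding the value within $\varepsilon$ takes, in the worst case, more than $\exp(\varepsilon^{-\gamma})$ conditional simulations of $Z$, where $\gamma=\gamma(k)>0$. If the dynamics of $Z$ is given by a circuit, the problem is PSPACE-hard. For $\mathcal K<1$ and periodic costs with two bounded derivatives, $\exp(C\log^2(1/\varepsilon))$ simulations suffice for the value averaged over a period. In this model, the Cordes condition is therefore sharp up to an absolute factor.

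## Introduction

This paper concerns controlled diffusions in an observed random environment. Their value functions satisfy backward SPDEs (Peng (1992)). Dokuchaev (2019) derived, under Cordes conditions, a fully nonlinear equation of this kind in which the law of the input $Z$ appears only through conditional expectations. He proposed it as a means of dimension reduction, since its space variable is the controlled state alone, however many factors drive $Z$. We ask whether this reduction makes the problem tractable, and whether the Cordes conditions matter for the answer.

In discrete time, simulation methods whose cost does not depend on the dimension of the input were obtained by Goldberg and Chen (2018), Zhang and Jaillet (2025), and Cetin *et al* (2025). For long horizons, their bounds are exponential in a power of $1/\varepsilon$. Contraction or noise can give much more. Beck *et al* (2023) obtained polynomial cost for a fixed discount factor, and the preprint arXiv:2612.32437 obtains cost $\varepsilon^{-2+o(1)}$ for discounted problems whose transitions are uniformly continuous in total variation. Molla and Qiu (2026) proved exponential convergence of policy iteration for stochastic HJB equations with uncontrolled diffusion. On the negative side, the lower bound of Kearns *et al* (2002) uses exponentially many controlled states, and that of Hutzenthaler and Nguyen (2025) concerns one family of schemes in growing dimension. We know of no published superpolynomial lower bound for a uniformly elliptic problem of fixed dimension.

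One might expect uniform ellipticity to exclude such a bound, because noise erases the fine details of the state. We show that it does not, even in the plane. Nor does an ellipticity ratio close to one, once the fixed dimension is so large that the Cordes condition fails by a sufficiently large absolute factor.

The proof makes the diffusion perform a long computation reliably. It stores a bounded amount of data at each spatial scale. Data at scale $r$ survive for a time of order $r^2$, and every operation may fail with a fixed positive probability. Each scale corrects the errors of the finer ones by a majority vote.

Several ingredients are borrowed. Majority correction is due to von Neumann (1956), hierarchical correction appears in Gács (1986), and storage in the digits of two coordinates appears in Moore (1990). We also use the secret sharing of Shamir (1979) and the sum-check method of Lund *et al* (1992) and Shamir (1992), in a tensor form related to Meir (2013). The link between decisions under uncertainty and PSPACE goes back to Papadimitriou (1985). The new step is a form of these protocols that tolerates constant noise at every scale, together with its realization by a nondegenerate martingale.

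Section 1 states the problem. Section 2 defines the models of computation and the Cordes number. Section 3 gives the results, Section 4 the proofs, and Section 5 some open questions.

## 1. The control problem

Let $0<\lambda<1$ and $\Delta=[\lambda,1]^n$. Let $w$ be an $n$-dimensional Wiener process, and let $Z$ be a scalar process independent of $w$. Throughout, $Z$ is a *simple input*: it has finitely many paths, each a right continuous step function. Consider the problem
$$
dy_i(t)=u_i(t)\,dw_i(t),\quad i=1,\dots,n,\qquad
\mathrm{Val}(Z)=\inf_u\mathbf E\int_0^1\varphi(y(t),u(t),Z(t))\,dt .
$$
The initial vector $y(0)$ has a fixed law and is independent of $(w,Z)$.

Let $\Phi_k$ be the class of $C^\infty$ functions $\varphi(x,v,z)$ that are $1$-periodic in each $x_i$ and bounded together with their derivatives of order at most $k$.

### Admissible controls

A control takes values in $\Delta$ and is progressively measurable for a filtration $\mathcal G_t$. We require that $y(0)$ is $\mathcal G_0$-measurable, $w$ is a $\mathcal G_t$-Wiener process, and $Z$ is adapted. We also require that $\mathcal G_t$ and $\mathcal F^Z_1$ are conditionally independent given $\mathcal F^Z_t$, where $\mathcal F^Z_t$ is the filtration of $Z$.

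The controls of small cost constructed below are feedbacks that are smooth in $y$ and adapted to $\mathcal F^Z_t$. Hence Theorems 3.1 and 3.2 also hold if the infimum is restricted to such feedbacks.

## 2. Background definitions and facts

For this problem, the equation of Dokuchaev (2019) is
$$
V(x,t)=\mathbf E\Big\{\int_t^1\min_{v\in\Delta}\Big[\frac12\sum_iv_i^2V_{x_ix_i}(x,s)+\varphi(x,v,Z(s))\Big]ds\,\Big|\,\mathcal F^Z_t\Big\}.\tag{2.1}
$$
Between the possible jump times of a simple input, this is an ordinary Bellman equation. For $\varphi\in\Phi_2$, the Evans–Krylov theory (Krylov (1987), Chapter 6) gives a solution with bounded continuous second derivatives in $x$ on each such interval. Itô's formula then gives $\mathrm{Val}(Z)=\mathbf EV(y(0),0)$.

### Access to the input

If the dynamics of $Z$ is unspecified, an algorithm uses a *simulator*. A *call* submits a time $t$ and a path on $[0,t]$. It returns an independent sample of $Z$ given this history, or reports that the history is impossible. Algorithms may be adaptive and randomized. They know $n,\lambda,\varphi$ and the law of $y(0)$, and only calls are counted.

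A *simulation-based control* is a measurable rule, the same for all inputs, that chooses $u(t)$ and its calls from $y(0)$, the past of $(w,Z)$, an independent seed, and earlier answers. Such a control is admissible.

An *explicit input* is given by a list of rational jump times and a Boolean circuit that computes the successive integer values of $Z$ from independent fair bits.

### The Cordes number

Put
$$
\bar a=\frac{1+\lambda^2}2,\qquad \omega=\frac{1-\lambda^2}{1+\lambda^2},\qquad \mathcal K=n\omega^2 .
$$
Then $v\in\Delta$ corresponds to $v_i^2=\bar a(1+\omega\xi_i)$ with $|\xi_i|\le1$. Thus $\mathcal K=\sup_{v\in\Delta}\sum_i(v_i^2/\bar a-1)^2$. The inequality $\mathcal K<1$ is a condition of the type introduced by Cordes (1956): it makes (2.1) a contraction in $L_2$. With the same reference matrix, Lemma 2.1(ii) of Dokuchaev (2019) requires $\mathcal K<1/n$.

## 3. Main results

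The absolute constants $\lambda_*>0$ and $C_*<\infty$ below are chosen in Section 4.2.

**Condition 3.1.** Either (I) $n\ge2$ and $\lambda\le\lambda_*$, or (II) $\mathcal K\ge C_*$.

**Theorem 3.1.** *Assume Condition 3.1, and let $k\ge2$. There exist $\varphi\in\Phi_k$ and $\gamma>0$, with $\gamma$ depending only on $k$, such that the following holds for all sufficiently small $\varepsilon$ and every law of $y(0)$.*

1. *For every algorithm making at most $\exp(\varepsilon^{-\gamma})$ calls, there is a simple input $Z$ for which its output differs from $\mathrm{Val}(Z)$ by more than $\varepsilon$ with probability at least $1/2$.*
2. *For every simulation-based control making at most $\exp(\varepsilon^{-\gamma})$ calls, there is a simple input $Z$ for which its expected cost exceeds $\mathrm{Val}(Z)+\varepsilon$.*

**Theorem 3.2.** *Fix $n,\lambda,\varphi$ as in Theorem 3.1, and fix any law of $y(0)$. The following problem is PSPACE-hard: given an explicit input $Z$ and an integer $1/\varepsilon$ in unary, find $\mathrm{Val}(Z)$ within $\varepsilon$.*

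For comparison, we record what Picard iteration and nested sampling give under the Cordes condition.

**Proposition 3.1.** *Let $\mathcal K<1$ and $\varphi\in\Phi_2$, and let $y(0)$ be uniform on $[0,1]^n$. For $\varepsilon<1/2$, there is an algorithm that makes at most $\exp(C\log^2(1/\varepsilon))$ calls and estimates $\mathrm{Val}(Z)$ with root mean square error at most $\varepsilon$, for every simple input. The constant $C$ does not depend on $Z$ or $\varepsilon$.*

**Remark 3.1.** In both theorems, the dimension, the ellipticity constant and the Hamiltonian in (2.1) are fixed. Only the law of $Z$ varies. For large $n$, the transition from Proposition 3.1 to Theorem 3.1 takes place when $1-\lambda$ is of order $n^{-1/2}$.

## 4. Proofs

### 4.1. Protocols

Let $\mathbb F$ be the field with $2^{10}$ elements, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb F^3$. Let $\mathcal P$ be the set of polynomials over $\mathbb F$ of degree at most two in three variables. By the Schwartz–Zippel lemma, two distinct members of $\mathcal P$ agree at a uniform point of $\mathbb F^3$ with probability at most $2^{-9}$.

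A *protocol* is based on a finite rooted tree. The children of each node are arranged in three ordered *chains*, each of length at most four and possibly empty. The tree is traversed depth first. After its chains are finished, a node $\tau$ receives an independent uniform *coin* $c_\tau\in\mathbb F^3$.

Each node has a polynomial $P_\tau\in\mathcal P$ and three maps $h_{\tau,j}:\mathcal P\to\mathbb F$. These may depend on the coins drawn before $c_\tau$. The *output* of the node is $\mathrm{out}(\tau)=P_\tau(c_\tau)$.

The *input* $\mathrm{in}(\mathrm{root})$ is a given element of $\mathbb F$. The first child in each chain of $\tau$ has input $\mathrm{in}(\tau)$. Each later child has the output of its predecessor as its input. Let $t_j$ be the last output in chain $j$, or $\mathrm{in}(\tau)$ if this chain is empty. We require that
$$
h_{\tau,j}(P_\tau)=t_j,\qquad j=1,2,3.\tag{4.1}
$$

The diffusion will carry a claimed value of $\mathrm{in}(\tau)$ and turn it into a claimed value of $\mathrm{out}(\tau)$. With high probability, the controller can keep a true claim true and cannot make a false claim true.

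Let $\Sigma=\mathcal P\cup\{\bot\}$ be the set of *symbols*, with $\mathbb F\subset\mathcal P$ as the constants. Number the symbols $0,\dots,m-1$. In the expression $s/m$, a symbol stands for its number. Define $g_\tau:\Sigma^4\to\Sigma$ by
$$
g_\tau(x_1,x_2,x_3,P)=\begin{cases}P(c_\tau)&\text{if }P\in\mathcal P\text{ and }h_{\tau,j}(P)=x_j\text{ for at least two }j,\\ \bot&\text{otherwise.}\end{cases}
$$

### 4.2. Storing symbols in a diffusion

Put $\eta=2^{-13}$ and $\rho=\eta/(100m)$. Let $r_p=M^{-p-1}$ for $p\ge0$. The integers $S$ and $M$ will be large absolute constants. Fix a smooth $1$-periodic function $\chi:\mathbf R\to[0,1]$ that equals $1$ within distance $1/(4m)$ of $\mathbf Z$ and vanishes at distance at least $1/(2m)$ from $\mathbf Z$.

There are two tapes, with *cells* $A_p$ and $B_p$. The index $p$ is the *place* of the cell. Each cell has a reading $X$ and a discrepancy from each symbol; these are functions of $y$ defined below. The cell *shows* $s$ if its discrepancy from $s$ is at most $\rho$, and *nearly shows* $s$ if it is at most $2\rho$.

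An *instruction* of place $p$ has two phases, each of length $Sr_p^2$. There are three kinds.

* A *write* $C:=g(C_1,\dots,C_l)$, where $0\le l\le4$ and $g:\Sigma^l\to\Sigma$. Its target $C$ has place $p$. Its sources $C_j$ lie on the other tape, and their places are distinct modulo $5$ and at most $p+5$. Its *signal* is
$$
\zeta=\sum_{s\in\Sigma^l}\frac{g(s)}m\prod_{j=1}^l\chi(X_{C_j}-s_j/m)\in[0,1].
$$
* A *message*, with target $A_p$ and no sources. Its signal is $\zeta=(u_2-\lambda)/(1-\lambda)$, so the controller chooses it.
* A *test* of a symbol, with place $0$, source $B_0$ and no target.

An instruction prescribes volatilities $\sigma_i\in[\lambda,1]$ for some of the coordinates, as follows.

**Case (I).** The readings of $A_p$ and $B_p$ are $y_1/r_p$ and $y_2/r_p$. The discrepancy from $s$ is $\operatorname{dist}(X-s/m,\mathbf Z)$. If there are sources, their coordinate has prescribed volatility $\lambda$. In the two phases, the coordinate of the target has prescribed volatilities
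$$
\lambda+(1-\lambda)\sin^2\pi(X-\zeta)\qquad\text{and}\qquad\lambda+(1-\lambda)\sin^2(\pi mX),
$$
respectively.

**Case (II).** Take ten disjoint groups of $n'=\lfloor n/10\rfloor$ coordinates. Assign a group to each cell according to its tape and its place modulo $5$, with coordinate $2$ on tape $B$. Write $\langle\cdot\rangle$ for the average over the group.

Whenever a cell becomes a target, it receives a fresh *key*. This consists of independent uniform angles $\theta_i\in\{0,\pi/2,\pi,3\pi/2\}$, one for each coordinate in its group. Put $\beta_0=\rho/10$ and $\beta=\beta_0\omega$. For a cell of place $p$, let
$$
\psi_i=2\pi y_i/r_p+\theta_i,\qquad X=\frac2\beta\langle\cos\psi\rangle,\qquad Y=\langle\cos2\psi\rangle .
$$
The discrepancy from $s$ is $|X-s/m|+|Y|$. To *drive* the cell with $\zeta\in[0,1]$ means to prescribe $\sigma_i^2=\bar a(1-\beta\zeta\cos\psi_i)$ on its group.

Each source is driven with $\sum_s(s/m)\chi(X-s/m)$, where $X$ is its own reading. In the first phase, the target is driven with the signal.

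At the start of the second phase, an *offset* $o$ is drawn uniformly from $4/\eta$ equally spaced points spanning $[1/3,2/3]$. The thresholds $(s+o)/m$, $0\le s\le m-2$, cut $\mathbf R$ into $m$ intervals, each containing one point $s/m$. The target is then driven with $\Lambda_o(X)$. Here $\Lambda_o:\mathbf R\to[0,1]$ is smooth, and on the interval containing $s/m$ it equals $s/m$, except within distance $\rho$ of the thresholds.

In both cases, instructions are executed consecutively at deterministic times. Let $r_*$ be at most every scale $r_p$ in use. Call a control *obedient* if
$$
\int_0^1\sum_i(u_i-\sigma_i)^2dt\le\vartheta r_*^2\quad\text{a.s.}\tag{4.2}
$$
The sum is over the coordinates whose volatility is currently prescribed.

**Lemma 4.1.** *There are absolute constants $S,M,\lambda_*,C_*$ such that, under Condition 3.1, the following holds for some $\vartheta=\vartheta(n,\lambda)\in(0,1]$. For every obedient control, each statement below fails with conditional probability at most $\eta$, given the past before the period concerned and the map $g$, if there is one.*

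(a) *At the end of a write or a message, the target shows some symbol.*

(b) *If the sources of a write nearly show $s_1,\dots,s_l$ at its start, then the target shows $g(s_1,\dots,s_l)$ at its end. If a message has constant signal $s/m$, then the target shows $s$ at its end.*

(c) *Let $t\le t'\le t+300Sr_{p+1}^2$ be deterministic. If a cell of place $p$ shows $s$ at time $t$ and is not a target in $[t,t')$, then it nearly shows $s$ at time $t'$.*

(d) *If $B_0$ shows $s$ at the start of a test, then $\chi(X_{B_0}-s'/m)=\mathbb I_{\{s'=s\}}$ for all $s'$ throughout the test.*

*One can also require $M^2\ge48S$ and $M^{10}\ge120$.*

*Proof in case (I).* Take $\vartheta=\lambda^2$. For an instruction of place $p$, measure space in units of $r_p$ and time in units of $r_p^2$.

For $j\in\{1,m\}$ and a constant $z$, consider
$$
d\xi=\sin^2(\pi j(\xi-z))\,dW .
$$
This martingale stays between two consecutive points of $z+\mathbf Z/j$. Let $\xi'\in[0,1]$ be its relative position between them, and put $f=\mathbf E\,\xi'(1-\xi')$. Since $\sin\pi x\ge x(1-x)$ on $[0,1]$, we have
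$$
f'=-j^2\,\mathbf E\sin^4(\pi\xi')\le-f^4 .
$$
Hence $f(S)\le(3S)^{-1/3}$. Choose $S$ so that, from every starting point, $\xi(S)$ is within $\rho/2$ of $z+\mathbf Z/j$ except with probability $\eta/10$.

Next choose $M$ so that $300S/(M\rho)^2\le\eta$. Since $u_i\le1$, Chebyshev's inequality gives (c).

By (4.2), the source coordinate has quadratic variation at most $2\lambda^2(2S+1)$ during an instruction. It therefore moves by less than $\rho M^{-5}$, except with a probability that tends to zero with $\lambda$. Until it has moved that far, a source that nearly showed a symbol has discrepancy at most $3\rho<1/(4m)$ from it. This proves (d) for small $\lambda$. It also shows that the signal of the write in (b) equals $g(s_1,\dots,s_l)/m$ up to that moment.

Compare the target reading with $\xi$, started at the same point and driven by the same Wiener process. In the second phase, take $j=m$ and $z=0$. In the first phase of (b), take $j=1$ and $z$ equal to the constant signal; for a write, stop at the moment just described. By (4.2) and Gronwall's inequality, the mean square difference is at most $3\lambda^2(S+1)e^{3\pi^2m^2S}$. For small $\lambda$, each of these phases thus ends within $\rho$ of $z+\mathbf Z/j$, except with probability $\eta/5$. This gives (a).

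Finally, suppose that the second phase starts within $\rho$ of a point $z_0\in s/m+\mathbf Z$. Then $\xi-z_0$ is a martingale of constant sign, so
$$
\mathbf P(|\xi(S)-z_0|\ge1/(2m))\le2m\rho=\eta/50 .
$$
This gives (b).

*Proof in case (II).* Measure time for a cell of place $p$ in units of $r_p^2$. Put $\kappa=2\pi^2\bar a\in[\pi^2,2\pi^2]$. For any control, write $u_i^2=\bar a(1+\omega\xi_i)$. Itô's formula gives
$$
dX=-\kappa\Big(X+\frac2{\beta_0}\langle\xi\cos\psi\rangle\Big)dt+dN,\qquad
dY=-4\kappa\big(Y+\omega\langle\xi\cos2\psi\rangle\big)dt+dN'.\tag{4.3}
$$
We may assume $C_*\ge20$, so that $n'\ge n/20$. As the $w_i$ are independent, the quadratic variations of $N$ and $N'$ grow at rate at most
$$
16\pi^2/(\beta^2n')\le320\pi^2/(\beta_0^2\mathcal K).\tag{4.4}
$$
For a continuous semimartingale $E$ and $b>0$, integration by parts gives
$$
\Big|\int_0^te^{-b(t-s)}dE(s)\Big|\le\operatorname{osc}_{[0,t]}E .\tag{4.5}
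$$

Choose $S$ with $2e^{-\pi^2S}\le\beta_0$. In (c), the elapsed time is at most $300S/M^2$, and initially $|X|\le2$. By (4.3) and (4.5), the discrepancy increases by at most
$$
CS/(\beta_0M^2)+\operatorname{osc}N+\operatorname{osc}N',
$$
where $C$ is absolute. Choose $M$ so that the first term is at most $\rho/2$. Then (4.4) and Doob's inequality give (c) for large $C_*$.

For a cell driven with $\zeta$, the identity $2\langle\cos^2\psi\rangle=1+Y$ turns (4.3) into
$$
dX=\kappa\big(\zeta(1+Y)-X\big)dt+dE,\qquad dY=-4\kappa(Y-R)dt+dE',\qquad |R|\le\beta_0 .
$$
Here $E$ and $E'$ consist of $N$ and $N'$ and of the drifts caused by $u_i-\sigma_i$. An instruction involves at most five cells, and it lasts at most $2SM^{10}$ in the time unit of each. By (4.2), these extra drifts have total variation at most $C\beta^{-1}(\vartheta SM^{10})^{1/2}$. Moreover, the fresh key makes the initial $X$ and $Y$ of the target centered, with variances at most $4/(\beta^2n')$, whatever the state $y$ is.

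Choose $C_*$ large and then $\vartheta$ small. With probability at least $1-\eta/2$, all the processes $E,E'$ have oscillation at most $\beta_0$, and the target starts with $|X|,|Y|\le\beta_0$. We work on this event.

By (4.5), each driven cell satisfies $|Y(t)|\le|Y(0)|+2\beta_0$. Consequently, from any starting moment, $X$ differs by at most $|Y(0)|+3\beta_0$ from the solution of
$$
\dot x=\kappa(\zeta(t)-x)
$$
with the same starting value.

Suppose that a source nearly shows $s$. It is driven with $s/m$ as long as $|X-s/m|\le1/(4m)$. Up to that time, the comparison gives $|X-s/m|\le2\rho+3\beta_0<1/(4m)$, so the reading never leaves this interval. This proves (d), and shows that the signal in (b) is constant and equal to $g(s_1,\dots,s_l)/m$.

For the target, $|Y|\le3\beta_0$ and the comparison error is at most $4\beta_0$. At the end of the first phase, $X\in[-5\beta_0,1+5\beta_0]$. If the signal was a constant $s/m$, then also $|X-s/m|\le5\beta_0$.

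Thresholds belonging to different offsets are at least $\eta/(12m)>4\rho$ apart. Except with probability $\eta/4$, the reading is therefore farther than $2\rho$ from all the chosen thresholds. Let $s/m$ be the point in its interval. The segment joining the reading to $s/m$ also stays farther than $2\rho$ from the thresholds. Since $4\beta_0<\rho$, the target is driven with $s/m$ throughout the second phase. Its final discrepancy is at most $\beta_0+4\beta_0+3\beta_0<\rho$. This proves (a) and (b). $\Box$

### 4.3. Execution of a protocol

Consider a protocol whose nodes have depth at most $H$, the root having depth zero. For a node $\tau$, let $b$ be five times its depth. The node finds its claim in $B_b$ and is executed as follows.

1. $A_{b+1}:=B_b$.
2. For $j=1,2,3$: write $B_{b+5}:=A_{b+1}$, execute the children in chain $j$, and write $A_{b+1+j}:=B_{b+5}$.
3. Take a message with target $A_{b+5}$.
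4. Draw $c_\tau$ and write $B_b:=g_\tau(A_{b+2},A_{b+3},A_{b+4},A_{b+5})$.

A node has nine instructions of its own and at most twelve children. By induction, its execution lasts at most $18Sr_b^2+240Sr_{b+5}^2\le20Sr_b^2$.

The cells of tape $B$ and the message cell are read immediately after being written. Between the writing of $A_p$, $b+1\le p\le b+4$, and each instruction that reads it, all instructions have places greater than $p$. They last at most $(18+240)Sr_{p+1}^2$ in total. Thus Lemma 4.1(c) applies to these six readings.

The whole program starts at time $1/2$. It writes the element $1\in\mathbb F$ into $B_0$, executes the root, and tests the symbol $s^*=\mathrm{out}(\mathrm{root})$. It ends by time $1/2+24S/M^2\le1$.

Let $Z(t)=0$ outside the program. During the program, let $Z(t)$ be a positive integer that lists, in a fixed binary encoding:

* $H$, the current instruction (including $g$ or $s^*$), and the phase;
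* the keys of the cells involved, and the offset once it is drawn;
* during step 4, the coin $c_\tau$.

This is a simple input. Its dependence on the protocol is only through the tree, the maps $h_{\tau,j}$ and $s^*$. For any admissible control, a coin, key or offset drawn at time $t$ is independent of $\mathcal G_{t-}$.

Put $r_*=r_{5H+5}$ and $\delta_H=\vartheta r_*^{k+2}$. For each code $z$, define
$$
\varphi(x,v,z)=r_*^k\sum_i(v_i-\sigma_i(x,v,z))^2+\mathbb I_{\{\text{test}\}}\frac{\delta_H}{2Sr_0^2}\big(1-\chi(X_{B_0}(x)-s^*/m)\big).\tag{4.6}
$$
Put $\varphi=0$ at the other integers. Each $\sigma_i$ is a smooth function of $v_2$ and of at most five variables $x/r_p$, periodic in the latter. These functions belong to a finite family that does not depend on $H$. The factor $r_*^k$ therefore bounds the derivatives of order at most $k$ uniformly in $z$. Interpolating in $z$ by bumps with disjoint supports, we obtain one function $\varphi\in\Phi_k$ that serves all protocols and all $H$.

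**Proposition 4.1.** *If $\mathrm{in}(\mathrm{root})=1$, then $\mathrm{Val}(Z)\le\delta_H/50$. Otherwise, $\mathrm{Val}(Z)\ge49\delta_H/50$.*

*Proof.* Define the *honest* control as follows. It uses the prescribed volatilities, gives the message of each node $\tau$ the constant signal $P_\tau/m$, and sets the remaining volatilities to $\lambda$. It is obedient, Lipschitz in $y$, and $\mathcal F^Z_t$-adapted as a feedback.

We prove two statements by induction from the leaves. Each holds with conditional probability at least $1-e$, where $e=1/100$, given the past before the node $\tau$ starts.

* Under the honest control, if $B_b$ shows $\mathrm{in}(\tau)$ at the start, then it shows $\mathrm{out}(\tau)$ at the end.
* Under any obedient control, if $B_b$ shows a symbol other than $\mathrm{in}(\tau)$ at the start, then it shows a symbol other than $\mathrm{out}(\tau)$ at the end.

Let $x$ be the initial symbol. Apply Lemma 4.1(a),(b) to the nine instructions of $\tau$, and Lemma 4.1(c) to the six delayed readings. The probability that one of these statements fails is at most $24\eta$. If none fails, each chain starts with $x$ shown in $B_{b+5}$, the cells read in step 4 nearly show some symbols $x_1,x_2,x_3,P$, and the final symbol is $g_\tau(x_1,x_2,x_3,P)$. By (a), this is so even if a chain ends with no symbol shown.

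Consider the second statement. Let $F_j$ be the event that chain $j$ starts with $x$ shown, but does not end with a symbol other than $t_j$ shown. By the induction hypothesis, $F_j$ has conditional probability at most $4e$ given the past before that chain. The chains run consecutively, so two or more of the $F_j$ occur with probability at most $3(4e)^2$.

Outside these exceptional events, $x_j\ne t_j$ for at least two $j$. If the final symbol is not $\bot$, then $h_{\tau,j}(P)=x_j\ne t_j$ for some $j$, and (4.1) gives $P\ne P_\tau$. Both polynomials are determined before $c_\tau$ is drawn. The probability that they are distinct and agree at $c_\tau$ is at most $2^{-9}$. The total error probability is thus at most
$$
24\eta+48e^2+2^{-9}<e .
$$

For the first statement, let $F_j$ be the event that chain $j$ starts with $x$ shown but does not end with $t_j$ shown. The same bounds give $x_j=t_j$ for at least two $j$, and (b) gives $P=P_\tau$. By (4.1), the final symbol is $P_\tau(c_\tau)$. This completes the induction.

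Let $\Pi(u)\in[0,\delta_H]$ be the time integral of the second term of (4.6). The initial write and the test add at most $2\eta$ to the error probability, and $e+2\eta<1/50$. If $\mathrm{in}(\mathrm{root})=1$, the honest control therefore has cost $\mathbf E\Pi\le\delta_H/50$. Otherwise, $\mathbf E\Pi(u)\ge49\delta_H/50$ for every obedient $u$.

Now let $u$ be any admissible control. Let $\tilde u$ follow $u$ until the running integral in (4.2) reaches $\vartheta r_*^2$. After that, let it use the prescribed feedback, with the remaining volatilities equal to $\lambda$. Then $\tilde u$ is obedient. On paths with no switch, $\Pi(u)=\Pi(\tilde u)$. On the other paths, $u$ pays at least $r_*^k\vartheta r_*^2=\delta_H\ge\Pi(\tilde u)$ through the first term of (4.6). Hence the expected cost of $u$ is at least $\mathbf E\Pi(\tilde u)$. $\Box$

### 4.4. Proof of Theorem 3.1

Take the tree in which all leaves have depth $H$ and every other node has three chains of two children. At the internal nodes, put
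$$
P_\tau(c)=t_1c_1+t_2c_2+t_3c_3,\qquad h_{\tau,j}(P)=P(e_j).\tag{4.7}
$$
At the leaves, put
$$
P_\tau(c)=\alpha+\mathrm{in}(\tau)c_1,\qquad h_{\tau,j}(P)=P(e_1)-P(0).
$$
Here $\alpha\in\mathbb F$ is taken from a table indexed by the leaf and by the string of all earlier coins. Condition (4.1) holds for every table.

Choose the entries of the table independently and uniformly. Let $\Gamma_h(s;\mathbf c)$ be the output of such a tree of height $h$, with input $s$ and coin string $\mathbf c$. It is a random function of $\mathbf c$. Put $N_h=2^{2^h}$.

**Lemma 4.2.** *For every set of fewer than $N_h$ coin strings, the joint law of the values of $\Gamma_h(s;\cdot)$ on this set does not depend on $s$.*

*Proof.* For $h=0$, there is at most one string, and $\alpha+sc_1$ is uniform.

Let $h\ge1$ and $N=N_{h-1}$, so that $N_h=N^2$. The output of one chain has the form
$$
\Theta(s;\mathbf c',\mathbf c'')=\Gamma^{\mathbf c'}\big(\Gamma(s;\mathbf c');\mathbf c''\big),
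$$
where $\Gamma$ and all the $\Gamma^{\mathbf c'}$ are independent copies of $\Gamma_{h-1}$. Take fewer than $N^2$ pairs $(\mathbf c',\mathbf c'')$. Call $\mathbf c'$ heavy if it occurs in at least $N$ of them. There are fewer than $N$ heavy strings.

Given $\Gamma$, the blocks of values with different $\mathbf c'$ are independent. If $\mathbf c'$ is not heavy, its block has a fixed law, by the induction hypothesis. If $\mathbf c'$ is heavy, the law of its block depends only on $\Gamma(s;\mathbf c')$. By the induction hypothesis again, the joint law of these last values does not depend on $s$. So the assertion holds for $\Theta$.

The outputs $t_1,t_2,t_3$ are values of independent copies of $\Theta(s;\cdot)$, one for each chain and each string of coins preceding that chain. Every copy is evaluated at fewer than $N^2$ pairs. Hence the joint law of all these values does not depend on $s$. By (4.7), they determine the required values of $\Gamma_h$. $\Box$

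Each table and each root input $s\in\{0,1\}$ define a law of $Z$. These laws differ only in the function $\Gamma_H$ that gives the tested symbol. A call can be answered with one evaluation of $\Gamma_H$: draw the missing coins, keys and offsets, and evaluate $\Gamma_H$ at the resulting coin string.

Fix all the randomness except the table. An algorithm with fewer than $N_H$ calls then evaluates $\Gamma_H$ adaptively at fewer than $N_H$ strings. Each possible transcript specifies the values of $\Gamma_H$ on a fixed set of strings. By Lemma 4.2, its probability is the same for $s=0$ and $s=1$. Thus the law of the output, averaged over the table, does not depend on $s$.

Let $H$ be the largest integer with $\delta_H\ge4\varepsilon$. By Proposition 4.1, every value with $s=0$ exceeds every value with $s=1$ by more than $2\varepsilon$. The two averaged success probabilities therefore add up to at most one. So the success probability is at most $1/2$ for some $s$ and some table.

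Since $\delta_H=\vartheta M^{-(k+2)(5H+6)}$, we have $N_H>\exp(\varepsilon^{-\gamma})+1$ for small $\varepsilon$, provided that
$$
0<\gamma<\frac{\log2}{5(k+2)\log M}.
$$
This proves statement 1.

For statement 2, the observed path of $Z$ needs one more evaluation of $\Gamma_H$. By the same argument, the joint law of $(y(0),w,u,Z)$, averaged over the table, does not depend on $s$. Neither does the averaged cost, which is at least $49\delta_H/50$ for $s=0$. Hence some table with $s=1$ gives a cost of at least $49\delta_H/50$, while its value is at most $\delta_H/50$. $\Box$

### 4.5. Proof of Theorem 3.2

Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. For a given word, encode its configurations cell by cell as bit strings of length $\ell=2^d$, polynomial in the length of the word. Arrange that there is one accepting configuration and that it is its own successor.

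Let $T$ be the $0$–$1$ matrix of the successor relation, regarded over $\mathbb F$. Each row contains at most one $1$. The (initial, accepting) entry of $T^{2^\ell}$ is therefore $1$ if the word is accepted, and $0$ otherwise. We construct a protocol with this entry as its root input.

Say that a vector indexed by bit strings has *width* at most $q$ if it is given in the form
$$
\nu(\xi)=U_1(\xi_1)U_2(\xi_2)\cdots,
$$
where the factors are matrices of size at most $q$, the first being a row and the last a column. Define the width of a matrix $\mu(\xi,\xi')$ in the same way, with factors $U_i(\xi_i,\xi'_i)$.

Widths add under linear combinations. The width of $\nu\otimes\nu'$, indexed by concatenated strings, is at most the larger of the two widths. The width of the matrix $\nu\nu'^\top$ is at most their product. The pairing
$$
(\mu,\mu')=\sum_{\xi,\xi'}\mu(\xi,\xi')\mu'(\xi,\xi')=\prod_i\sum_{a,b\in\{0,1\}}U_i(a,b)\otimes U'_i(a,b)
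$$
can be computed in time polynomial in $\ell$ and the widths. The matrix $T$ has bounded width, because a finite automaton reading two configurations in parallel can check that one succeeds the other.

*Trace nodes.* Let $Q$ be a bilinear form on vectors indexed by $\{0,1\}^{2^i}$. It may depend on earlier coins. We construct a node of height $i$ with input $\operatorname{tr}Q$ and output $Q(\nu,\nu)$. The vector $\nu$ will have width at most $3^i$ and will be computed from the coins alone.

For $i=0$, take a leaf with
$$
\nu=(c_1,c_2),\qquad P_\tau(c)=Q(\nu,\nu),\qquad h_{\tau,j}(P)=P(e_1)+P(e_2).
$$
For $i\ge1$, each chain consists of two trace nodes of height $i-1$. The first uses the form
$$
Q'(f,g)=\sum_\xi Q(f\otimes\mathbf 1_\xi,g\otimes\mathbf 1_\xi),
$$
where $\mathbf 1_\xi$ are the basis vectors. Its input is $\operatorname{tr}Q'=\operatorname{tr}Q$. Its output $Q'(\nu',\nu')$ is the trace of $Q''(f,g)=Q(\nu'\otimes f,\nu'\otimes g)$. The second node uses $Q''$.

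Chain $j$ thus ends with $t_j=Q(\nu_j,\nu_j)$, where $\nu_j=\nu'\otimes\nu''$ has width at most $3^{i-1}$. Put
$$
\nu=\sum_jc_j\nu_j,\qquad P_\tau(c)=Q(\nu,\nu),\qquad h_{\tau,j}(P)=P(e_j).
$$
Then $P_\tau\in\mathcal P$, and (4.1) holds.

*Squaring nodes.* For matrices $\mu$ and $W$, we construct a node of order $i$ with input $(\mu,W^{2^{2^i}})$ and output $(\mu',W)$. The matrix $\mu'$ will be computed from the coins and will have width at most $6\cdot9^d3^i$, whatever $\mu$ is.

For $i=0$, the input is
$$
\sum_{\xi,\xi',\xi''}\mu(\xi,\xi'')W(\xi,\xi')W(\xi',\xi'').
$$
Each index occurs in exactly two factors, so each of the three sums is the trace of a bilinear form. Three consecutive trace nodes of height $d$ turn this expression into
$$
\varkappa\,(\nu^\top W\nu')(\nu'^\top W\nu''),\qquad\varkappa=\nu^\top\mu\nu''.
$$
The fourth node of the chain is a leaf with
$$
P_\tau(c)=c_1\nu^\top W\nu'+c_2\nu'^\top W\nu'',\qquad h_{\tau,j}(P)=\varkappa P(e_1)P(e_2).
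$$
Chain $j$ thus ends with $(\mu_j,W)$, where $\mu_j=c_1\nu\nu'^\top+c_2\nu'\nu''^\top$. Combine the three chains by (4.7). This gives $\mu'=\sum_jc_j\mu_j$, where $c$ is now the coin of the parent, and the width of $\mu'$ is at most $6\cdot9^d$.

For $i\ge1$, each chain consists of two squaring nodes of order $i-1$. The first is applied to the matrix $W^{2^{2^{i-1}}}$, and the second to $W$. Combine the chains by (4.7) again. This multiplies the width by at most three.

As the root, take the squaring node of order $d$ with $W=T$ and with $\mu$ the indicator of the (initial, accepting) entry. The tree has height $H=2d+1$, so it has polynomially many nodes.

To generate $Z$, one needs only the coins, keys and offsets, the numbers $\varkappa$, and the final symbol $(\mu',T)$. The random choices are uniform on sets whose sizes are powers of two. The numbers $\varkappa$ and the final symbol are pairings of matrices of polynomial width. In particular, the polynomials $P_\tau$ need not be computed. Hence $Z$ is an explicit input that can be constructed in polynomial time.

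Finally, $1/\delta_H\le C\ell^C$. By Proposition 4.1, an approximation of $\mathrm{Val}(Z)$ within any $\varepsilon\le\delta_H/4$ decides whether the word is accepted. $\Box$

### 4.6. Proof of Proposition 3.1

Let $\|\cdot\|$ be the $L_2$ norm over time, the torus and all randomness. Put $L=(\bar a/2)\sum_i\partial^2_{x_i}$ and
$$
\mathcal Rf(t)=\mathbf E\Big\{\int_t^1e^{(s-t)L}f(s)ds\,\Big|\,\mathcal F^Z_t\Big\},\qquad
\mathcal N(z,W)=\min_{v\in\Delta}\Big[\frac12\sum_i(v_i^2-\bar a)W_{x_ix_i}+\varphi(\cdot,v,z)\Big].
$$
Young's inequality for each Fourier mode gives $\|L\mathcal Rf\|\le\|f\|$. The Cauchy–Schwarz inequality and Parseval's identity give
$$
\|\mathcal N(Z,W)-\mathcal N(Z,W')\|\le\sqrt{\mathcal K}\,\|L(W-W')\| .
$$
Equation (2.1) means that $V=\mathcal Rf$, where $f=\mathcal N(Z,\mathcal Rf)$. Hence $\|f\|\le C$. Comparing $f$ with its translates in $x$ gives $\|\nabla f\|\le C$. So $\|f-\pi_Rf\|\le C/R$, where $\pi_R$ projects onto frequencies of size at most $R$.

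Define random estimates recursively, starting from $f_0=0$. To evaluate $f_{j+1}$ at time $t$ on a given history, draw $N$ independent pairs consisting of a continuation of the history and a uniform time $s\in[t,1]$. Evaluate $f_j(s)$ independently on each continuation. Let $W$ be the average of the functions $(1-t)e^{(s-t)L}\pi_Rf_j(s)$, and return $\mathcal N(Z(t),W)$.

The conditional mean of $W$ is $\mathcal R\pi_R\bar f_j$, where $\bar f_j$ is the mean of $f_j$ over its internal randomness. The fluctuation of $LW$ has norm at most $CR^2N^{-1/2}\|f_j\|$. Therefore
$$
\|f_{j+1}-f\|\le\sqrt{\mathcal K}\,\big(\|f_j-f\|+C/R+CR^2N^{-1/2}\|f_j\|\big).
$$
Take $R$ of order $\varepsilon^{-1}$ and $N$ of order $\varepsilon^{-6}$, with large enough constants. Then $\|f_j-f\|\le\varepsilon/2$ for some $j=O(\log(1/\varepsilon))$, and one evaluation of $f_j$ takes at most $2N^j$ calls.

Since $\mathrm{Val}(Z)=\mathbf E\int_0^1\int_{[0,1]^n} f\,dx\,dt$, it remains to average $\int f_j\,dx$ over $O(\varepsilon^{-2})$ independent paths and uniform times. $\Box$

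## 5. Discussion and open questions

Excluding the parameters of $Z$ reduces the number of variables in the HJB equation. Whether it also reduces the work depends on the range of the controlled diffusion. The obstruction found here does not come from a failure of solvability, since (2.1) has a classical solution between the jump times for every input used above.

The constants $\lambda_*$, $C_*$ and $\gamma$ given by the proof are extremely poor. We do not know what happens for $1\le\mathcal K<C_*$ outside case (I), or where the transition lies in the plane. The exponent $\gamma$ decreases with $k$, and costs with uniformly analytic dependence on $x$ are not covered.

The lower bounds concern worst-case jump inputs. It would be useful to find conditions on the law of $Z$, independent of its dimension, that restore tractability for every ellipticity ratio.
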